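# What Metrics Can Be Approximated by Slicing Space with Hyperplanes, and How Many Cells It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolmogorov and Boykov characterized the metrics that graph cuts approximate on regular 2D grids. They asked for a similar characterization when the graph's nodes are the cells of a hyperplane arrangement. We give one in every dimension $d\ge2$, for any continuous positive surface cost. A convergent sequence of arrangements has a bounded limit metric exactly when the normals of the limiting hyperplanes through each point span space uniformly. The metric is then the convex envelope of the cost restricted to those normals.

We also determine how many cells are needed. Suppose that the cost is smooth and elliptic, the regional term is bounded, and the optimal surface has rolling balls on both sides and avoids the image border. Then a suitable deterministic or random arrangement with at most $N$ cells has (expected) energy error $O(N^{-2/(d(d+1))})$. Our main result is that no partition into $N$ cells, chosen before the image is seen, has a better worst-case rate, even if its cells are curved or disconnected. For this class of problems, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-3})$ cells in 2D and $\Theta(\varepsilon^{-6})$ cells in 3D.

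## 1. Introduction and Motivation

A minimum cut can represent a hypersurface in two ways. In geo-cuts [4, 11] the representation is implicit: nodes are grid points, and the severed edges estimate the cost of a surface passing between them. In the explicit approach of Sullivan [13] and of Kirsanov and Gortler [10], nodes are cells of a partition of space, and each edge is weighted by the true cost of the facet between two cells. Every cut is then an actual surface, and its cost is exact.

Kolmogorov and Boykov [11] showed that regular 2D grids represent precisely the sums of a convex symmetric length and a flux. They left open the characterization of the metrics obtained in [10], where space is sliced by many hyperplanes.

**The price of explicit surfaces:** Slicing creates many cells, since $n$ planes in 3D can form about $n^3$ of them. One may hope that a better mesh is much smaller. Voxels do not work, because a staircase overestimates Euclidean area at every resolution. Some irregular meshes do converge, such as the pinwheel tiling [12]. It is therefore natural to ask what accuracy the best possible partition can reach.

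**Summary of contributions:** Theorem 4.1 answers the question of [11]. It decides when a convergent sequence of arrangements has a bounded limit metric, and it computes that metric. In particular, arrangements that become dense among all hyperplanes reproduce every continuous positive convex metric, whatever its antisymmetric part.

Theorem 5.1 shows that $n$ suitable hyperplanes give error $O(n^{-2/(d+1)})$ for smooth metrics and regular optimal surfaces. Theorem 6.2 is the matching lower bound. It holds for every elliptic metric and every image-independent partition into measurable cells, already for noiseless two-valued images. Random slicing is therefore optimal up to a constant factor.

**Related work:** Convergence for sufficiently rich arrangements goes back to [13, 10], and approximating a surface by facets of restricted orientations is the idea of [13]. To our knowledge, neither the limit for general arrangements nor the optimal number of cells was known. For implicit methods, homogeneous pair interactions give only zonoid Wulff shapes, while periodic media give more [5, 6, 7]. Aldous and Kendall [1] studied short paths in random line arrangements.

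Our upper bound is built from the $K$-cells of stochastic geometry. The exponent $2/(d+1)$ is known there for random approximation of smooth convex bodies [9].

The closest lower bound that we know is planar. Bhore et al. [3] bound the size of noncrossing Steiner spanners, with an arbitrarily small loss in the exponent, using incidence theorems for tubes. Our bound loses only a constant and works in all dimensions. It rests on a second moment count in the style of Córdoba [8], carried out with the exact leading constant.

**Organization of the paper:** Section 2 sets up the problem and Section 3 collects tools. Section 4 characterizes the limit metrics. Sections 5 and 6 prove the upper and lower bounds. Section 7 summarizes the constructions and their scope.

## 2. Theoretical Framework

Let $\Omega=(0,1)^d$ with $d\ge 2$. For $E\subset\Omega$ of finite perimeter, $\partial^*E$ is its reduced boundary inside $\Omega$ and $\nu_E$ is its outer normal. We write $dS$ for surface measure and $|\cdot|$ for volume. Convergence of sets means convergence in $L^1$.

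A *metric* is a continuous function $L(x,\xi)$ on $\bar\Omega\times\mathbb R^d$ that is positively homogeneous of degree one in $\xi$ and positive for $\xi\neq0$. It need not be symmetric or convex. Put

$$P_L(E;X)=\int_{\partial^*E\cap X}L(x,\nu_E)\,dS .$$

We omit $X$ when $X=\Omega$ and omit $L$ when $L=|\xi|$. Sets of infinite perimeter have infinite cost. We minimize

$$F(E)=P_L(E)+\int_E f\,dx, \tag{1}$$

where $f$ is bounded and measurable. By the divergence theorem, the second term covers the flux of a Lipschitz vector field.

A *partition* $\mathcal P$ divides $\Omega$ into finitely many measurable cells, and a *cut* is a union of cells. The error of the partition is

$$\operatorname{err}(\mathcal P,F)=\min_{\text{cuts }A}F(A)-\min_E F(E).$$

An *arrangement* is a finite set of hyperplanes, and it defines a partition in the obvious way. An arrangement of $n$ hyperplanes has at most $(n+1)^d$ cells.

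The quantitative results use the following regularity conditions.

**Definition 2.1.** *A metric is* smooth *if $\nabla_\xi L$ exists and is Lipschitz on $\bar\Omega\times S^{d-1}$. It is* elliptic *if, in addition, there is $c>0$ such that*

$$L(x,u)-\langle\nabla_\xi L(x,w),u\rangle\ge c\,|u-w|^2\quad\text{for all unit }u,w. \tag{2}$$

**Definition 2.2.** *Let $0<\rho\le1$. A closed set $E\subset\Omega$ is* $\rho$-regular *if its distance from $\partial\Omega$ is at least $\rho$, and every point of $\partial E$ is touched by a ball of radius $\rho$ from inside and by one from outside.*

We ask two questions:

- What functional do the cuts of finer and finer arrangements minimize?
- How small can the worst-case error be for a partition with $N$ cells?

The answer to the second has a simple interpretation. Tilting an optimal surface by an angle $\delta$ costs about $\delta^2$, and moving it by $\eta$ off an image edge costs about $\eta$. Accuracy $\varepsilon$ thus calls for $\varepsilon^{-(d-1)/2}$ directions and $\varepsilon^{-1}$ offsets. That many hyperplanes form about $\varepsilon^{-d(d+1)/2}$ cells. Section 6 shows that bending the surfaces, or letting them share facets, saves at most a constant factor.

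Constants $c,C>0$ may change from line to line. They depend on the fixed data, such as $d$, $L$, $\rho$ and $\|f\|_\infty$, but never on the number of hyperplanes or cells.

## 3. Preliminaries

We use the basic theory of sets of finite perimeter from [2], including the following two results.

**(R)** [2, Theorem 2.38]. Let $M:\Omega\times\mathbb R^d\to[0,\infty]$ be lower semicontinuous, and convex and positively homogeneous of degree one in its second variable. If $E_j\to E$ with bounded perimeters, then $P_M(E)\le\liminf P_M(E_j)$.

**(T)** [2, Theorem 5.34, applied to an extension]. Let $u$ have bounded variation on a cube $U$, and let $k>0$. Then some $k$-Lipschitz function equals $u$ outside a set of measure at most $C|Du|(U)/k$.

### 3.1 Moving Hyperplanes

**Lemma 3.1.** *Let $U$ be an open ball or cube. Let $A$ be a Boolean combination of half-spaces bounded by distinct hyperplanes $H_1,\dots,H_m$ that meet $U$. Define $A_j$ by the same formula from hyperplanes $H_i^j\to H_i$, with matching orientations. If metrics $L_j$ converge to $L$ uniformly on $U\times S^{d-1}$, then $A_j\to A$ in $U$ and $P_{L_j}(A_j;U)\to P_L(A;U)$.*

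*Proof.* Convergence of the sets is clear. Almost every point of $H_i$ lies neither on $\partial U$ nor on another $H_k$. Whether it belongs to $\partial^*A$, and with which orientation, depends only on its sides of the other hyperplanes. These sides are stable under small motions. Parametrize $H_i^j$ over $H_i$ and apply dominated convergence. □

### 3.2 The Envelope of a Metric

The hyperplanes meeting $\bar\Omega$ form a compact metric space. For a closed subset $\mathcal H$, let $D(x)$ be the set of unit normals, of both signs, of the members of $\mathcal H$ through $x$. Define

$$L_{\mathcal H}(x,\xi)=\inf\Big\{\sum_i a_iL(x,u_i):\ \xi=\sum_i a_iu_i,\ a_i>0,\ u_i\in D(x)\Big\}. \tag{3}$$

This function is convex in $\xi$ and may be infinite. We call $\mathcal H$ *spanning* if there is $\sigma>0$ such that, for every $x\in\bar\Omega$ and every unit vector $e$, some $u\in D(x)$ has $\langle u,e\rangle\ge\sigma$.

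**Lemma 3.2.**

1. *A finite infimum in (3) is attained with linearly independent $u_i$.*
2. *$L_{\mathcal H}$ is lower semicontinuous. If closed families $\mathcal H_m$ decrease to $\mathcal H$, then $L_{\mathcal H_m}$ increases to $L_{\mathcal H}$.*
3. *$\mathcal H$ is spanning if and only if $L_{\mathcal H}(x,\xi)\le C|\xi|$ for some $C$.*

*Proof.* If the $u_i$ are dependent, move the coefficients along a linear relation, in a direction that does not raise the cost. Since $L>0$, some coefficient eventually reaches zero. Hence at most $d$ terms are needed. Bounded cost also bounds the coefficients, so compactness gives part 1.

The same compactness shows that $L_{\mathcal H}(x,\xi)\le\liminf L_{\mathcal H_m}(x_m,\xi_m)$ whenever $(x_m,\xi_m)\to(x,\xi)$. This gives part 2.

If $\mathcal H$ is spanning, the convex hull of $D(x)$ contains the ball of radius $\sigma$ about the origin, which bounds $L_{\mathcal H}$. Conversely, if a unit vector $e$ equals $\sum a_iu_i$ with $\sum a_i\le C$, then some $\langle u_i,e\rangle$ is at least $1/C$. □

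### 3.3 Regular Shapes and Flux

Let $E$ be $\rho$-regular, and let $s$ be the signed distance to $\partial E$, positive outside. On the tube $|s|\le\rho/2$, the nearest point map $\pi$ onto $\partial E$ and the field $\nabla s$ are Lipschitz. Their Lipschitz constants and the area of $\partial E$ are bounded in terms of $\rho$ and $d$. We write $\nu_E=\nabla s$ throughout the tube.

Fix a Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[-\rho/4,\rho/4]$ and to $0$ outside $(-\rho/2,\rho/2)$. For a smooth metric put

$$\mathbf v(x)=\chi(s(x))\,\nabla_\xi L(x,\nu_E(x)).$$

This field is Lipschitz and compactly supported in $\Omega$, with $|\operatorname{div}\mathbf v|\le C$. By Euler's identity, $\langle\mathbf v,\nu_E\rangle=L(x,\nu_E)$ on $\partial E$. The divergence theorem therefore gives, for every $A$ of finite perimeter,

$$P_L(A)-P_L(E)=\int_{\partial^*A}\big(L(x,\nu_A)-\langle\mathbf v,\nu_A\rangle\big)\,dS+\int(1_A-1_E)\operatorname{div}\mathbf v\,dx. \tag{4}$$

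## 4. Characterization of Arrangement Metrics

Every sequence of nonempty arrangements has a subsequence that converges, in the Hausdorff sense, to a closed family $\mathcal H$. For independent samples from a fixed law, the limit is almost surely the support of that law.

**Theorem 4.1.** *Let arrangements $\mathcal A_j$ converge to $\mathcal H$, and let $L$ be any metric.*

1. *If cuts $A_j$ of $\mathcal A_j$ converge to $E$, then $\liminf P_L(A_j)\ge P_{L_{\mathcal H}}(E)$.*
2. *If $\mathcal H$ is spanning, every $E$ of finite perimeter is a limit of cuts $A_j$ with $P_L(A_j)\to P_{L_{\mathcal H}}(E)$.*
3. *Conversely, suppose that for some $C$ every $E$ of finite perimeter is a limit of cuts with $\liminf P_L(A_j)\le CP(E)$. Then $\mathcal H$ is spanning.*

Parts 1 and 2 say that the cut costs $\Gamma$-converge. Sets of bounded perimeter form a compact family. In the spanning case, the optimal values over cuts therefore converge to the minimum of (1) with $L_{\mathcal H}$ in place of $L$, and optimal cuts converge along subsequences to its minimizers.

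*Proof.* For part 1 we may assume that the perimeters are bounded. Let $\mathcal H_m$ be the closure of $\bigcup_{j\ge m}\mathcal A_j$. For $j\ge m$, the facets of $A_j$ lie in members of $\mathcal H_m$, so $P_L(A_j)\ge P_{L_{\mathcal H_m}}(A_j)$. Apply (R), and then let $m\to\infty$ using Lemma 3.2 and monotone convergence.

For part 3, fix $x\in\bar\Omega$ and a unit vector $e$. Apply part 1 to a small cube in $\Omega$, near $x$, having a face with outer normal $e$. Some point $y$ of that face has $L_{\mathcal H}(y,e)\le2dC$. Lower semicontinuity gives the same bound at $x$, so $\mathcal H$ is spanning.

We turn to part 2. A *polyhedron* will mean a Boolean combination of finitely many half-spaces bounded by members of $\mathcal H$. Hyperplanes that miss $\Omega$ can be dropped from its formula. By Lemma 3.1, every polyhedron is then a limit of cuts with converging costs. By part 1 and a diagonal argument, it suffices to find polyhedra arbitrarily close to $E$ whose costs exceed $P_{L_{\mathcal H}}(E)$ by arbitrarily little.

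*Step 1: a crude approximation.* We show that every set $E$ of finite perimeter is a limit of polyhedra $R_k$ satisfying

$$\limsup_k P(R_k;X)\le C\,P(E;X)\quad\text{for every closed }X. \tag{5}$$

Fix $x\in\Omega$ and $r>0$. Suppose that $x+2re\in\bar\Omega$ for a unit vector $e$. Choose a member of $\mathcal H$ through $x+re$ whose normal $u$ has $\langle u,e\rangle\ge\sigma$. It bounds a closed half-space that contains $B(x,\sigma r)$ and excludes a neighborhood of $x+2re$.

By compactness, finitely many such half-spaces together exclude all of $\partial B(x,2r)\cap\bar\Omega$. Their intersection $K$ is convex. Hence $B(x,\sigma r)\subset K$, $K\cap\Omega\subset B(x,2r)$, and $P(K)\le Cr^{d-1}$.

Divide $\Omega$ into cubes of side $1/k$. Apply this construction at the center of each cube $q$, with $r=\sqrt d/(\sigma k)$, to obtain $K_q\supset q$. Call $q$ *full* if $E$ occupies at least half of it, and let $R_k$ be the union of the $K_q$ over full cubes.

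A full cube contributes to $\partial R_k$, or adds volume outside the full cubes, only if a non-full cube lies within distance $C/k$. In that case the relative isoperimetric inequality shows that $E$ has perimeter at least $ck^{1-d}$ within distance $C/k$ of $q$. These neighborhoods have bounded overlap. This proves (5) and shows that the added volume is $O(1/k)$. The union of the full cubes converges to $E$, so $R_k\to E$.

*Step 2: a sharp local approximation.* Let $\mu$ be surface measure on $\partial^*E$. Take $x\in\partial^*E$ that is a $\mu$-Lebesgue point of $y\mapsto L_{\mathcal H}(y,\nu_E(y))$, and of $y\mapsto\operatorname{dist}(u,D(y))$ for every unit $u$. Almost every $x$ qualifies, because a countable dense set of $u$ suffices. Put $\nu=\nu_E(x)$. By De Giorgi's theorem, the sets $(E-x)/r$ and their surface measures converge locally to the half-space $\{\langle\nu,y\rangle<0\}$ and its surface measure.

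We claim that, for each $\tau>0$ and all small enough closed balls $B=B(x,r)$, some polyhedron $A_B$ satisfies

$$|(A_B\triangle E)\cap B|\le\tau^2r^d,\qquad P_L(A_B;B)\le P_{L_{\mathcal H}}(E;B)+\tau r^{d-1}. \tag{6}$$

Take an optimal decomposition $\nu=\sum_{i=1}^m a_iu_i$ with independent $u_i$. If $m=1$, the tangent hyperplane belongs to $\mathcal H$ and we use the tangent half-space.

If $m\ge2$, no $u_i$ is parallel to $\nu$. Any hyperplane $H$ with normal $u_i$ therefore contains a point $p\in\nu^\perp$. For fixed $\zeta>0$, the ball $B(x+rp,\zeta r)$ has $\mu$-measure of order $r^{d-1}$. The part of it where $\operatorname{dist}(u_i,D(y))>\zeta$ has measure $o(r^{d-1})$. It follows that $H$ is a limit, as $r\to0$, of hyperplanes $(H_r-x)/r$ with $H_r\in\mathcal H$.

Now consider the staircases

$$T_t=\Big\{y:\ \sum_i a_i\,h\,\big\lfloor\langle u_i,y\rangle/h\big\rfloor<t\Big\},\qquad |t|<w.$$

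The sum differs from $\langle\nu,y\rangle$ by $O(h)$. A typical point $y$ of a hyperplane $\langle u_i,y\rangle\in h\mathbb Z$ lies on $\partial T_t$, with outer normal $u_i$, for an interval of $t$ of length $a_ih$. This interval is within $O(h)$ of $\langle\nu,y\rangle$.

Average over $t$ the cost of $T_t$ in the unit ball $B_1$, using the constant metric $L(x,\cdot)$. By convergence of Riemann sums, the upper limit of this average as $h\to0$ is at most

$$\sum_i a_iL(x,u_i)\,\frac{|B_1\cap\{|\langle\nu,y\rangle|\le w\}|}{2w}\ \le\ L_{\mathcal H}(x,\nu)\,\omega_{d-1},$$

where $\omega_{d-1}$ is the volume of the unit $(d-1)$-ball. Choose $w$ small, then $h$ small, then a $t$ whose cost is at most the average. Replace the finitely many hyperplanes of $T_t$ that meet $B_1$ by rescaled members of $\mathcal H$. Lemma 3.1 and the choice of $x$ give (6).

*Step 3: gluing.* By the Besicovitch covering theorem, finitely many disjoint balls $B_i=B(x_i,r_i)\subset\Omega$ satisfying (6) cover all but $\tau$ of $\mu$. Let $B_i'$ be the open concentric ball of radius $(1-\tau)r_i$. Taking the radii small, we can also ensure that $r_i^{d-1}\le C\mu(B_i)$ and $\mu(B_i\setminus B_i')\le C\tau r_i^{d-1}$. The closed set $Y=\bar\Omega\setminus\bigcup B_i'$ then has $\mu(Y)\le C\tau(1+P(E))$.

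Step 1 gives a polyhedron $R$, as close to $E$ as we wish, with

$$P(R;Y)\le C\tau(1+P(E)),\qquad |(A_{B_i}\triangle R)\cap B_i|\le2\tau^2r_i^d .$$

Let $X_i$ be the closure of $A_{B_i}\triangle R$; it differs from that set only within finitely many hyperplanes. By Fubini's theorem, some concentric sphere strictly between $\partial B_i'$ and $\partial B_i$ meets $X_i$ in area at most $2\tau r_i^{d-1}$. Apply Step 1 to the ball bounded by this sphere. We obtain a polyhedron $V_i$ with $B_i'\subset V_i\cap\Omega\subset B_i$ and $P(V_i;X_i)\le C\tau r_i^{d-1}$.

Let $A$ agree with $A_{B_i}$ in $V_i$, and with $R$ elsewhere. New boundary appears only in the sets $\partial V_i\cap X_i$. Therefore

$$P_L(A)\le\sum_iP_L(A_{B_i};B_i)+CP(R;Y)+C\sum_iP(V_i;X_i)\le P_{L_{\mathcal H}}(E)+C\tau(1+P(E)).$$

Also $|A\triangle E|\le C\tau^2+|R\triangle E|$. Letting $\tau\to0$ completes the proof. □

**Corollary 4.2.** *Let $L$ be convex in $\xi$. The cut costs $\Gamma$-converge to $P_L$ itself if and only if, for every $x$, the set $D(x)$ contains the directions of all extreme points of $\{\xi:L(x,\xi)\le1\}$. This holds for all convex metrics at once exactly when $\mathcal H$ contains every hyperplane meeting $\bar\Omega$.*

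*Proof.* The function $L_{\mathcal H}(x,\cdot)$ is the gauge of the convex hull of $\{u/L(x,u):u\in D(x)\}$. So the stated condition means $L_{\mathcal H}=L$, and it is sufficient by Lemma 3.2 and Theorem 4.1.

Conversely, $\Gamma$-convergence to $P_L$ makes $\mathcal H$ spanning and gives $P_{L_{\mathcal H}}=P_L$. Convexity gives $L_{\mathcal H}\ge L$. Testing on half-spaces with normal $e$ yields $L_{\mathcal H}(x,e)=L(x,e)$ for almost every $x$, and lower semicontinuity extends this to every $x$. For the last statement, consider the Euclidean metric. □

## 5. Accuracy of Arrangements

Call a probability law on hyperplanes *diffuse* if it dominates a positive multiple of the motion-invariant measure on the hyperplanes meeting $\Omega$.

**Theorem 5.1.** *Let $L$ be smooth, and suppose that $F$ has a $\rho$-regular minimizer $E$.*

1. *There is an arrangement of at most $n$ hyperplanes, depending only on $n$ and $d$, whose error is at most $Cn^{-2/(d+1)}$.*
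2. *For $n$ independent hyperplanes with a diffuse law, the expected error is at most $Cn^{-2/(d+1)}$.*

*Here $C$ depends only on $d$, $L$, $\rho$, $\|f\|_\infty$ and, in part 2, the law.*

*Proof.* For a point $p$ and a unit vector $u$, call $(p,u)$ a *$t$-gap* if the arrangement has no hyperplane $\{\langle w,x\rangle=b\}$, with $|w|=1$, such that

$$|w-u|^2<t,\qquad 0<\langle w,p\rangle-b<t .$$

A $t$-gap is also a gap for every smaller $t$. Put $t_0=\rho/50$. Call the arrangement *fine* if it has no $t_0$-gap with $p\in\Omega$ at distance at least $\rho/2$ from $\partial\Omega$. Steps 1 and 2 assume that it is fine.

*Step 1: the cut.* For a closed ball $B=B(o,\rho)\subset E$, let $K(B)$ be the intersection of all closed half-spaces that contain $B$ and are bounded by hyperplanes of the arrangement. Let $A$ be the union of all the $K(B)$. Only finitely many of them are distinct, so $A$ is a cut. The balls cover $E$, so $A\supset E$.

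Let $p=o+(\rho+h)u\in K(B)$, with $|u|=1$ and $0<h\le\rho/2$. Then $(p,u)$ is an $h/2$-gap. Indeed, $|w-u|^2<h/2$ implies $\langle w,p-o\rangle>\rho+h/2$, so any hyperplane as in the definition would separate $p$ from $B$. Since $K(B)$ is convex and the arrangement is fine, all points of $K(B)$ have $h<2t_0$.

Suppose now that $p\in K(B)$ is not interior to $E$. Then $0\le s\le h$, where $s=s(p)$. The exterior ball at $\pi(p)$ has center $o'=p+(\rho-s)\nu_E(p)$, and $|o'-o|\ge2\rho$. Hence

$$4\rho^2\le(2\rho+h-s)^2-(\rho+h)(\rho-s)\,|u-\nu_E(p)|^2,$$

which gives $|u-\nu_E(p)|^2\le9h/\rho$.

Almost every $p\in\partial^*A$ lies on a facet of some $K(B)$ with outer normal $\nu_A$. There $\langle\nu_A,p-o\rangle\ge\rho$, so $|\nu_A-u|^2\le2h/\rho$. Combining the two estimates,

$$|\nu_A-\nu_E|^2\le22h/\rho<1. \tag{7}$$

*Step 2: its cost.* For $z\in\partial E$, let $\bar h(z)$ be the sum of $4t$ over those $t\in\{t_0/2,t_0/4,\dots\}$ for which there is a $t$-gap $(p,u)$ with

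$$p=z+s\nu_E(z),\qquad 0\le s\le4t,\qquad |u-\nu_E(z)|^2\le36t/\rho. \tag{8}$$

Being a gap is a closed condition, so $\bar h$ is jointly measurable in $z$ and the arrangement. For a point $p\in K(B)$ not interior to $E$ and with $h>0$, choose $t$ with $2t<h\le4t$. Step 1 shows that $h\le\bar h(\pi(p))$. In particular,

$$|A\setminus E|\le C\int_{\partial E}\bar h\,dS .$$

Let $\varphi\ge0$ be Lipschitz on $\partial E$. The field $(\varphi\circ\pi)\nu_E$ has divergence $(\varphi\circ\pi)\operatorname{div}\nu_E$, and $\langle\nu_A,\nu_E\rangle\ge1/2$ by (7). The divergence theorem on $A\setminus E$ gives

$$\int_{\partial^*A}\varphi\circ\pi\,dS\le C\int_{\partial E}\varphi\,dS .$$

This is an inequality between measures, so it also holds for $\varphi=\bar h$.

On $\partial^*A$ the cutoff $\chi(s)$ equals one. By Taylor's theorem, the first integrand in (4) is at most $C|\nu_A-\nu_E|^2$. Thus

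$$F(A)-F(E)\le C\int_{\partial E}\bar h\,dS. \tag{9}$$

*Step 3: the two arrangements.* The empty cut always has error at most $\|f\|_\infty$. This handles bounded $n$.

For part 1, take normals from a $(\sqrt t/2)$-net of the sphere, and offsets in $(t/2)\mathbb Z$ of absolute value at most $\sqrt d+1$. This uses at most $Ct^{-(d+1)/2}$ hyperplanes and leaves no $t$-gap in $\Omega$. If $t\le t_0$, the arrangement is fine and $\bar h\le8t$. Take $t$ of order $n^{-2/(d+1)}$ in (9).

For part 2, suppose that $(p,u)$ is a $t$-gap, $|p-p'|\le t/4$ and $|u-u'|\le\sqrt t/2$. Then no sampled hyperplane satisfies

$$|w-u'|<\sqrt t/2,\qquad t/4<\langle w,p'\rangle-b<3t/4.$$

For fixed $(p',u')$ in the ranges considered here and $t\le t_0$, all these hyperplanes meet $\Omega$. So the probability that none is sampled is at most $\exp(-cnt^{(d+1)/2})$.

A bounded number of pairs $(p',u')$ covers all pairs in the definition of fineness. The arrangement therefore fails to be fine with probability at most $Ce^{-cn}$, and in that case we use the empty cut. The pairs in (8) are also covered by a bounded number of pairs $(p',u')$, uniformly in $t$ and $z$. Hence

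$$\mathbb E\,\bar h(z)\le C\sum_{t\in\{t_0/2,\,t_0/4,\dots\}}t\,\exp(-cnt^{(d+1)/2})\le Cn^{-2/(d+1)} .$$

Taking expectations in (9) finishes the proof. □

## 6. Optimality Among All Partitions

We first count the cells needed to imitate flat surfaces in both position and direction.

Let $Q=(-1,1)^d$, $U=(-1,1)^{d-1}$ and $\kappa=1/(8\sqrt d)$. Given an axis $i$, write points as $(z,t)$, where $t$ is the $i$-th coordinate. Let $\omega=(a,b)$ be uniform on $\{a\in\mathbb R^{d-1}:|a|\le\kappa\}\times[-\frac12,\frac12]$, and put

$$\ell_\omega(z)=\langle a,z\rangle+b,\qquad H_{i,\omega}=\{t\le\ell_\omega(z)\}.$$

Note that $|\ell_\omega|\le5/8$ on $U$. A set $A$ of finite perimeter in $Q$ *$(\eta,\delta)$-fits* a half-space $H$ if

$$|(A\triangle H)\cap Q|\le\eta,\qquad\int_{\partial^*A\cap Q}|\nu_A-\nu_H|\,dS\le\delta .$$

**Theorem 6.1.** *There are $\gamma,\delta_0,c>0$, depending only on $d$, with the following property. Let $0<\eta\le\delta\le\delta_0$, and partition $Q$ into $N$ measurable cells. Suppose that, for each $i$, with probability at least $1-\gamma$ some cut $(\eta,\delta)$-fits $H_{i,\omega}$. Then*

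$$N\ge c\,(\eta\,\delta^{d-1})^{-d}.$$

*Proof.* Let $\lambda$ be a large constant, fixed in Step 3. Until then, constants $C$ do not depend on $\lambda$. Put

$$\gamma=\frac1\lambda,\qquad\delta_0=\frac1{2\lambda^3},\qquad\alpha=2\lambda\delta,\qquad\beta=2\lambda\eta,\qquad r=\lambda\beta\alpha^{d-1}.$$

Then $r\le\beta\le\alpha\le\lambda^{-2}\le\kappa$. We will find a set of fixed positive volume in which points at distance at least $6r$, in the maximum norm, lie in different cells. Fix an axis $i$.

*Step 1: replacing cuts by graphs.* Let $A$ fit $H=\{t\le\ell(z)\}$, where $\ell$ has slope $a$. Put $w=1_A-1_H$ and

$$u(z)=\int_{-1}^1\zeta(t)\,w(z,t)\,dt .$$

Here $\zeta$ is a fixed smooth function, compactly supported in $(-1,1)$ and equal to one on $[-\frac34,\frac34]$.

The derivative $\partial_j+a_j\partial_t$ acts in a direction orthogonal to $\nu_H$. So $(\partial_j+a_j\partial_t)w$ is a measure of total variation at most $2\delta$. Since

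$$\partial_ju=\int\zeta\,(\partial_j+a_j\partial_t)w\,dt+a_j\int\zeta' w\,dt,$$

we get $|Du|(U)\le C\delta$. By (T), some $\lambda\delta$-Lipschitz function $\tilde u$ equals $u$ outside a set of measure $C/\lambda$. Clip $\tilde u$ to $[-\lambda\eta,\lambda\eta]$, add $\ell$, and call the result $g$.

Let $Z\subset U$ consist of the points $z$ where at least one of the following holds:

- $\tilde u(z)\ne u(z)$;
- $\int|w(z,t)|\,dt>\lambda\eta$;
- $t\mapsto1_A(z,t)$ is not essentially nonincreasing.

The second set has measure at most $1/\lambda$. The positive part of $\partial_t1_A$ has mass at most $\delta$, because $\nu_H$ has a positive $t$-component. By slicing, the third set has measure at most $\delta$. Thus $|Z|\le C/\lambda$.

For $z\notin Z$, the section of $A$ is essentially an interval $(-1,h)$ with $|h-\ell(z)|\le\lambda\eta<1/8$. Hence $u(z)=h-\ell(z)$ and $h=g(z)$. So for almost every $(z,t)\in Q$ with $z\notin Z$,

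$$(z,t)\in A\iff t<g(z). \tag{10}$$

Divide the parameter space into finitely many Borel pieces, on each of which $a$ varies by at most $\lambda\delta$ and $\ell_\omega$ by at most $\lambda\eta$. If a piece contains a parameter with a fitting cut, use that parameter's triple $(A,g,Z)$ on the whole piece. Otherwise take $Z=U$, and let $g$ be $\ell_\omega$ for one parameter of the piece.

This defines a random triple $(A_\omega,g_\omega,Z_\omega)$ with finitely many values. It satisfies (10) and

$$\operatorname{Lip}(g_\omega-\ell_\omega)\le\alpha,\qquad|g_\omega-\ell_\omega|\le\beta,\qquad\mathbb E|Z_\omega|\le C/\lambda. \tag{11}$$

*Step 2: the heights are equidistributed at scale $r$.* Define

$$\varphi_z(t)=\frac1r\,\mathbb P\big(g_\omega(z)\in[t,t+r]+\mathbb Z\big).$$

We claim that

$$\int_U\int_0^1(\varphi_z-1)^2\,dt\,dz\le C/\lambda. \tag{12}$$

Each graph may be displaced by $\beta$, which is much larger than $r$. The claim depends on the slope bound in (11).

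Let $\omega'=(a',b')$ be an independent copy of $\omega$. Put $q=g_\omega-g_{\omega'}$, $q_0=\ell_\omega-\ell_{\omega'}$ and $\theta=|a-a'|$. The periodic function $\psi(y)=r^{-2}(r-\operatorname{dist}(y,\mathbb Z))^+$ has mean one, and

$$\int_0^1\varphi_z\,dt=1,\qquad\int_0^1\varphi_z^2\,dt=\mathbb E\,\psi(q(z)).$$

Condition on $a$ and $a'$. The offset $b-b'$ is then uniform modulo one.

Suppose first that $\theta\le4\alpha$. We have $\psi\le1/r$, and $\psi(q(z))=0$ unless $q_0(z)$ is within $3\beta$ of an integer. So the conditional expectation of $\psi(q(z))$ is at most $6\beta/r$. This case has probability at most $C\alpha^{d-1}$. Its contribution to $\mathbb E\int_U\psi(q)$ is at most $C\beta\alpha^{d-1}/r=C/\lambda$.

Suppose next that $\theta>4\alpha$. On a chord $I$ of $U$ parallel to $a-a'$, the function $q$ increases with slope at least $\theta-2\alpha$. Its range lies in the interval $J=q_0(I)+[-2\beta,2\beta]$. Changing variables gives

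$$\int_I\psi(q)\le\frac1{\theta-2\alpha}\int_J\psi .$$

The interval $J$ has length $\theta|I|+4\beta$ and is uniformly placed modulo one. So the conditional expectation of the right side is

$$\frac{\theta|I|+4\beta}{\theta-2\alpha}\le|I|+\frac{C\alpha}{\theta}.$$

Integrating over parallel chords gives $|U|+C\alpha/\theta$. Moreover,

$$\mathbb E\big[\alpha/\theta;\ \theta>4\alpha\big]\le\sqrt\alpha+\mathbb P(\theta<\sqrt\alpha)\le C\sqrt\alpha\le C/\lambda .$$

Adding the two cases, we get $\int_U\int_0^1\varphi_z^2\le|U|+C/\lambda$. This proves (12).

*Step 3: separating points.* Define a measure $m_z$ on $[-\frac14,\frac14]$ by

$$m_z(J)=\int_J|\varphi_z-1|\,dt+\mathbb P\big(z\in Z_\omega,\ g_\omega(z)\in J\big).$$

By (11) and (12), its total mass integrates over $z\in U$ to at most $C/\sqrt\lambda$. Call $(z,t)$ *good for axis $i$* if

$$m_z([t-R,t+R])\le R/20\quad\text{for all }R>0.$$

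By the one-dimensional Hardy–Littlewood maximal inequality, the points that are not good have volume at most $C/\sqrt\lambda$.

Let $G$ be the set of points of $(-\frac18,\frac18)^d$ that are good for all $d$ axes, with the null sets in (10) removed. Fix $\lambda$ so large that $|G|\ge4^{-d}/2$.

Let $x,y\in G$ with $R=\|x-y\|_\infty\ge6r$. After choosing the axis, and swapping the points if necessary, we have $x=(z,t)$ and $y=(z',t+R)$. Consider the event

$$\mathcal E=\{\,t+R/3\le g_\omega(z)\le t+2R/3\,\}.$$

Since $|g_\omega|<3/4$, reduction modulo one has no effect on this interval. Therefore

$$\mathbb P(\mathcal E)\ge\int_{t+R/3}^{t+2R/3-r}\varphi_z\ \ge\ \frac R6-\int_t^{t+R}|\varphi_z-1| .$$

Also $|g_\omega(z')-g_\omega(z)|\le(\kappa+\alpha)\sqrt d\,R\le R/4$. So on $\mathcal E$, both $g_\omega(z)$ and $g_\omega(z')$ lie in $(t,t+R)$. It follows that

$$\mathbb P\big(\mathcal E,\ z\notin Z_\omega,\ z'\notin Z_\omega\big)\ge\frac R6-m_z([t,t+R])-m_{z'}([t,t+R])\ge\frac R6-\frac R{10}>0 .$$

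For such an $\omega$, (10) gives $x\in A_\omega$ and $y\notin A_\omega$. Thus $x$ and $y$ lie in different cells.

Each cell therefore meets $G$ in volume at most $(6r)^d$. Hence $N\ge|G|/(6r)^d\ge c(\eta\delta^{d-1})^{-d}$. □

We now apply this count to segmentation. For a shape $E$, let $F_E$ be the functional (1) with $f=-\Lambda$ on $E$ and $f=\Lambda$ elsewhere. It describes a noiseless two-valued image of $E$.

**Theorem 6.2.** *Let $L$ be elliptic. There are constants $\Lambda,c>0$ and a random convex $\frac1{16}$-regular shape $E$ such that $E$ minimizes $F_E$, and every partition $\mathcal P$ of $\Omega$ into at most $N$ measurable cells satisfies*

$$\mathbb P\Big(\operatorname{err}(\mathcal P,F_E)\ge c\,N^{-2/(d(d+1))}\Big)\ge c .$$

*The same holds for random partitions independent of $E$.*

*Proof.* Let $o$ be the center of $\Omega$, and let $Q_0$ be the axis-parallel cube inscribed in $B(o,\frac1{16})$. Choose $i$ and $\omega$ uniformly and independently. Let $H$ be the image of $H_{i,\omega}$ under the scaling and translation that take $Q$ to $Q_0$.

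Let $E$ be the union of all closed balls of radius $\rho=\frac1{16}$ contained in $H\cap\bar B(o,\frac14)$. This set is convex and $\rho$-regular, and it agrees with $H$ in $B(o,\frac18)$. In particular, $\nu_E=\nu_H$ on the part of the tube $|s|\le\rho/2$ that lies in $Q_0$.

Take $\mathbf v$ from Section 3.3. For a unit vector $u$, condition (2) gives

$$L(x,u)-\langle\mathbf v,u\rangle\ge(1-\chi)L(x,u)+c\,\chi\,|u-\nu_E|^2,$$

where $\chi=\chi(s(x))$. The right side is nonnegative everywhere and at least $c|u-\nu_H|^2$ on $Q_0$. Choose $\Lambda$ to exceed the uniform bound on $|\operatorname{div}\mathbf v|$ by one. Then (4) yields

$$F_E(A)-F_E(E)\ge c\int_{\partial^*A\cap Q_0}|\nu_A-\nu_H|^2\,dS+|A\triangle E| .$$

In particular, $E$ is the minimizer.

Suppose that a cut $A$ has error at most $\varepsilon\le1$. Then $P(A)\le C$. By the Cauchy–Schwarz inequality, the rescaled cut $(C\varepsilon,C\sqrt\varepsilon)$-fits $H_{i,\omega}$.

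Take $\varepsilon=c_1N^{-2/(d(d+1))}$. If $c_1$ is small enough, then $C\sqrt\varepsilon\le\delta_0$, and the conclusion $N\ge c\,\varepsilon^{-d(d+1)/2}$ of Theorem 6.1 is false. So for some axis the error exceeds $\varepsilon$ with probability greater than $\gamma$. The overall probability is at least $\gamma/d$. For random partitions, condition on the partition. □

**Corollary 6.3.** *Let $L$ be elliptic, let $\rho\le\frac1{16}$, and let $M\ge\Lambda$. Let $\mathcal F$ be the class of functionals (1) with $|f|\le M$ that have a $\rho$-regular minimizer. Then*

$$c\,N^{-2/(d(d+1))}\ \le\ \inf_{\#\mathcal P\le N}\ \sup_{F\in\mathcal F}\ \operatorname{err}(\mathcal P,F)\ \le\ C\,N^{-2/(d(d+1))}.$$

*Proof.* The lower bound is Theorem 6.2. For the upper bound, apply Theorem 5.1 with $n=\lfloor N^{1/d}\rfloor-1$, or use the empty cut if $n=0$. □

## 7. Summary of Graph Constructions

**Edge weights:** Create one node per cell of the arrangement. For adjacent cells $p$ and $q$, give the edge $p\to q$ the weight $\int L(x,\nu)\,dS$ over their common facet, with $\nu$ pointing into $q$. Encode $\int_pf$ by a t-link. All n-link weights are nonnegative, so one minimum cut minimizes $F$ over all cuts.

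**Choice of hyperplanes:** To reproduce a convex metric, the limiting hyperplanes through each point must supply the extreme directions of its unit ball. Under the assumptions of Theorem 5.1, accuracy $\varepsilon$ is reached with the following orders of magnitude.

| Dimension | Directions | Offsets per direction | Cells |
|---|---|---|---|
| 2 | $\varepsilon^{-1/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ |
| 3 | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $\varepsilon^{-6}$ |
| $d$ | $\varepsilon^{-(d-1)/2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-d(d+1)/2}$ |

The same total number of independent diffuse hyperplanes gives this accuracy in expectation. For elliptic metrics, the last column cannot be improved.

**Scope of the lower bound:** Theorem 6.2 concerns the true energy of a union of cells, so it applies to any algorithm whose output has that form. It does not cover meshes adapted to the image, or surfaces reconstructed from the labels afterwards. Its test images have sharp edges. We do not determine the optimal exponent when $f$ is also required to be smooth.
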